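# Short Proofs of Sign Consensus and of a Corrected Tripartite Consensus Theorem for Clustering Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Pasquale and Valcher stated two theorems on integrator agents whose communication graph is undirected, signed, connected and clustering balanced with three clusters. Under a "close friendship" assumption and further conditions on the antagonistic edges, the theorems provide stubbornness degrees that yield tripartite consensus and sign consensus. We replace their nested Schur complements and Perron–Frobenius arguments with one elementary identity.

The tripartite theorem has two alternative hypotheses. We prove it under the first and show, with six agents, that it is false under the second. It holds under both if an explicit set of agents may be transferred to another cluster. For prescribed clusters, we characterise the sign patterns on which tripartite consensus is attainable for all weights. The sign consensus theorem is proved under its original hypotheses.

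## I. Introduction

In a signed social network, positive edges join friends and negative edges join enemies. When the agents form two mutually hostile groups of friends, a signed version of DeGroot's averaging rule [3] drives the groups of a connected network to opposite opinions, as shown by Altafini [4]. Davis's clustering balance [5] allows more than two such groups, and raises the question of whether each group can still settle on an opinion.

De Pasquale and Valcher approached this question by tuning the weight that each agent places on its own state, called its stubbornness degree. In [2] they assumed that the edge weights satisfy a homogeneity condition. In [1] they dropped that condition for three clusters and considered two goals. *Tripartite consensus* [1, Theorem 4] asks for agreement within each cluster. *Sign consensus* [1, Theorem 6] asks for one positive, one negative and one neutral cluster. Their arguments, the only ones we know for these statements, take two successive Schur complements. They use nonnegativity of matrix inverses to control the signs of the entries, and then apply Perron–Frobenius theory.

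The proof of tripartite consensus given here assigns the values $\varepsilon,-1,\varepsilon^2$ to the three clusters. The quadratic form of the closed-loop matrix then becomes a weighted sum of squares. Its only negative terms have order $\varepsilon^3$, and they are absorbed by positive terms of order $\varepsilon^2$ or larger.

Theorem 4 of [1] cannot be proved exactly as printed, because one of the two alternatives in its condition 2) admits a counterexample. We prove the other alternative as stated, and correct the false one in two ways:

- Theorem 3 needs no additional hypothesis, but may move some agents from one cluster to another.
- Proposition 4 keeps the clusters, and identifies exactly the sign patterns for which the conclusion holds for all weights.

Several ingredients are known. Solving for the stubbornness degrees from a prescribed kernel vector, and making the neutral cluster very stubborn, both come from [1]. Lemma 1 below is the classical ground state representation; see [6, Proposition 4.8] and, for vectors that change sign, [7, Section 4]. Its change of variables underlies the gauge transformation of [4] and scaled consensus [8]. Compensating negative edges by positive paths, and testing semidefiniteness on connected components, are standard for signed Laplacians [9], [10, Theorem 3]. The transfer of agents is a Kempe interchange [11]. What we add is the choice of scales, the counterexample and the two corrections. No result from these references is needed in the proofs.

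Section II states the tripartite consensus problem and Section III solves it. Section IV treats sign consensus.

**Preliminaries.** We write $\mathbf v\gg0$ ($\mathbf v\ll0$) if all entries of $\mathbf v$ are positive (negative), and $M\succeq0$ if the symmetric matrix $M$ is positive semidefinite. The vector $\mathbf 1_n\in\mathbb R^n$ has all entries equal to $1$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. The subgraph of $\mathcal G$ induced by a vertex set $T$ is $\mathcal G[T]$.

**Lemma 1.** *Let $A=[a_{ij}]$ be a real symmetric matrix, let $\mathbf v$ have no zero entries, and let $D$ be the diagonal matrix with entries*

$$d_i=[A\mathbf v]_i/v_i. \tag{1}$$

*Then $(D-A)\mathbf v=0$. Moreover, for every $\mathbf x$, with $y_i=x_i/v_i$,*

$$\mathbf x^\top(D-A)\mathbf x=\sum_{i<j}a_{ij}v_iv_j\,(y_i-y_j)^2. \tag{2}$$

*Proof.* The first claim is (1). The left side of (2) equals $\sum_{i,j}a_{ij}v_iv_j(y_i^2-y_iy_j)$. Add the terms $(i,j)$ and $(j,i)$. ∎

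## II. Tripartite consensus: Problem statement

Let $\mathcal G=(\mathcal V,\mathcal E,\mathcal A)$ be an undirected weighted graph on $N$ agents. Its adjacency matrix $\mathcal A=[a_{ij}]$ is symmetric with zero diagonal, and $\{i,j\}\in\mathcal E$ if and only if $a_{ij}\neq0$. Agents $i$ and $j$ are *friends* if $a_{ij}>0$ and *enemies* if $a_{ij}<0$. The closed-loop system is

$$\dot{\mathbf x}(t)=-\mathcal M\mathbf x(t),\qquad \mathcal M=\mathcal D-\mathcal A, \tag{3}$$

where the matrix $\mathcal D=\operatorname{diag}\{d_1,\dots,d_N\}$ of stubbornness degrees is to be designed.

A *clustering* is a partition of $\mathcal V$ in which all edges within a part are positive and all edges between parts are negative. A graph may have several clusterings.

**Assumption 1** (Connectedness and clustering [1]). The graph $\mathcal G$ is connected, $(\mathcal V_1,\mathcal V_2,\mathcal V_3)$ is a clustering, and no clustering has fewer than three parts.

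Set $n_p=|\mathcal V_p|$. Let $\mathcal E_{pq}$ be the set of edges with one endpoint in $\mathcal V_p$ and the other in $\mathcal V_q$, and let $\mathcal A_{p,q}$ be the corresponding block of $\mathcal A$. For $p\ne q$ the set $\mathcal E_{pq}$ is nonempty, since otherwise two clusters could be merged.

System (3) reaches *tripartite consensus* if, for almost every $\mathbf x(0)$, the state converges to a nonzero *cluster-constant* vector, that is, one of the form

$$[c_1\mathbf 1_{n_1}^\top,\ c_2\mathbf 1_{n_2}^\top,\ c_3\mathbf 1_{n_3}^\top]^\top .$$

Since $\mathcal M$ is symmetric, either it has a negative eigenvalue and almost every trajectory diverges, or $\mathbf x(t)$ tends to the orthogonal projection of $\mathbf x(0)$ onto $\ker\mathcal M$. Proper subspaces have measure zero. Hence, as noted in [2], tripartite consensus holds if and only if $\mathcal M\succeq0$ and $\ker\mathcal M$ is a nonzero space of cluster-constant vectors.

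Both designs below will achieve

$$\mathcal M\succeq0,\qquad \ker\mathcal M=\operatorname{span}\{\mathbf v\} \tag{4}$$

for a chosen $\mathbf v\neq0$. In that case $\mathbf x(t)\to\gamma\mathbf v$, where $\gamma=\mathbf v^\top\mathbf x(0)/\|\mathbf v\|^2$ is nonzero for almost every $\mathbf x(0)$.

## III. Tripartite consensus: Problem solution

Let $\mathcal H$ be the graph obtained from $\mathcal G$ by deleting the edges in $\mathcal E_{13}\cup\mathcal E_{33}$, and consider the following property.

**(P)** The endpoints of every edge in $\mathcal E_{13}$ are joined by a path in $\mathcal H$.

**Lemma 2.** *Suppose that Assumption 1 and* (P) *hold. Let $\mu$ be the smallest modulus of an edge weight, and set $\kappa=(N/\mu)\sum_{\{i,j\}\in\mathcal E_{13}}|a_{ij}|$. If $0<\varepsilon<1/\kappa$ and*

$$\mathbf v=[\varepsilon\mathbf 1_{n_1}^\top,\ -\mathbf 1_{n_2}^\top,\ \varepsilon^2\mathbf 1_{n_3}^\top]^\top,$$

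*then the degrees* (1), *with $A=\mathcal A$, achieve* (4). *In particular, they yield tripartite consensus with three distinct nonzero limit values.*

*Proof.* Note that $\varepsilon<1$, because $\kappa\ge N$. Given $\mathbf x$, put $y_i=x_i/v_i$ and

$$Q_{pq}=\sum_{\{i,j\}\in\mathcal E_{pq}}|a_{ij}|(y_i-y_j)^2,\qquad Q_{\mathcal H}=Q_{22}+Q_{12}+Q_{11}+Q_{23}.$$

For $\{i,j\}\in\mathcal E_{13}$, the Cauchy–Schwarz inequality along a simple path in $\mathcal H$ gives $(y_i-y_j)^2\le (N/\mu)Q_{\mathcal H}$. Therefore $Q_{13}\le\kappa Q_{\mathcal H}$, and (2) yields

$$
\begin{aligned}
\mathbf x^\top\mathcal M\mathbf x
&=Q_{22}+\varepsilon Q_{12}+\varepsilon^2(Q_{11}+Q_{23})-\varepsilon^3Q_{13}+\varepsilon^4Q_{33}\\
&\ge\varepsilon^2(1-\kappa\varepsilon)\,Q_{\mathcal H}+\varepsilon^4Q_{33}\ \ge\ 0.
\end{aligned}
$$

If $\mathcal M\mathbf x=0$, then $Q_{\mathcal H}=Q_{33}=0$, and hence also $Q_{13}=0$. Thus $y_i=y_j$ on every edge of the connected graph $\mathcal G$, so $\mathbf x$ is a multiple of $\mathbf v$. Since $\mathcal M\mathbf v=0$, this proves (4). ∎

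We now recall the hypotheses of [1]. Without loss of generality, the indices called $(i_1,i_2,i_3)$ there are $(1,2,3)$ here.

**Assumption 2** (Close friendship [1]). Any two distinct agents of $\mathcal V_2$ are friends, or each has an enemy in one and the same connected component of $\mathcal G[\mathcal V_1]$.

Theorem 4 of [1] asserts that some $\mathcal D$ yields tripartite consensus whenever Assumptions 1 and 2 hold and

1) every agent of $\mathcal V_3$ has an enemy in $\mathcal V_2$;
2) for some $h\in\{2,3\}$, every agent of $\mathcal V_1$ has an enemy in $\mathcal V_h$.

The next theorem proves this assertion for $h=2$ and corrects it for $h=3$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and condition* 1) *hold. Let $S$ be the set of agents of $\mathcal V_1$ that are not joined to $\mathcal V_2$ by a path in $\mathcal G[\mathcal V_1\cup\mathcal V_2]$. Then*

$$(\mathcal V_1\setminus S,\ \mathcal V_2\cup S,\ \mathcal V_3) \tag{5}$$

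*is a clustering, and some diagonal matrix $\mathcal D$ makes* (3) *reach tripartite consensus with respect to it. If condition* 2) *holds with $h=2$, then $S=\emptyset$, so* (5) *is the given clustering.*

*Proof.* By Assumption 2, $\mathcal V_2$ lies in a single connected component of $\mathcal G[\mathcal V_1\cup\mathcal V_2]$, whose vertex set is $C=(\mathcal V_1\setminus S)\cup\mathcal V_2$. No edge joins $S$ to $C$, so moving $S$ does not change which edges are internal to a cluster. Hence (5) is a clustering, and its parts are nonempty by Assumption 1.

Let $i\in\mathcal V_1\setminus S$ and $j\in\mathcal V_3$. By 1), agent $j$ has an enemy in $\mathcal V_2$, and that enemy is joined to $i$ within $C$. So (5) has property (P), and Lemma 2 applies. The last claim follows from the definition of $S$. ∎

Whatever the value of $h$, the set $S$ is also empty if $\mathcal G[\mathcal V_1]$ is connected, or if the three-part clustering is unique up to labelling. Indeed, $\mathcal V_1\setminus S$ is nonempty and has no edge to $S$, and a nonempty $S$ would make (5) a second clustering.

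This completes the design. The rest of the section shows that a correction is unavoidable and that (P) is sharp.

Suppose that $\mathcal M\succeq0$ and $\mathcal M\mathbf v=0$. For $T\subseteq\mathcal V$, let $\mathbf v_T$ agree with $\mathbf v$ on $T$ and vanish elsewhere. Then

$$0\le\mathbf v_T^\top\mathcal M\mathbf v_T=-\mathbf v_T^\top\mathcal M(\mathbf v-\mathbf v_T)=\sum_{i\in T,\ j\notin T}a_{ij}v_iv_j. \tag{6}$$

**Example 1** (Theorem 4 of [1] fails for $h=3$). Let $\mathcal V_1=\{1,2\}$, $\mathcal V_2=\{3,4\}$ and $\mathcal V_3=\{5,6\}$. Give arbitrary negative weights to the six edges

$$\{1,3\},\quad\{1,5\},\quad\{3,5\},\quad\{1,4\},\quad\{4,6\},\quad\{2,5\}.$$

```
6 --- 4 --- 1 --- 5 --- 2
             \   /
               3
```

The graph is connected and contains a negative triangle, so Assumption 1 holds. Agents 3 and 4 share the enemy 1, which gives Assumption 2. The edges $\{3,5\}$ and $\{4,6\}$ give condition 1). The edges $\{1,5\}$ and $\{2,5\}$ give condition 2) with $h=3$.

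Suppose that some $\mathcal D$ yields tripartite consensus. Then $\mathcal M\succeq0$, and $\mathcal M\mathbf v=0$ for some nonzero $\mathbf v=[c_1,c_1,c_2,c_2,c_3,c_3]^\top$. A nonzero row of a positive semidefinite matrix has a positive diagonal entry, so $d_2,d_6>0$. Rows 2 and 6 of $\mathcal M\mathbf v=0$ read

$$d_2c_1=a_{25}c_3,\qquad d_6c_3=a_{46}c_2.$$

Hence $c_3\ne0$, and both $c_1$ and $c_2$ have the sign opposite to $c_3$. Thus $c_1c_2>0$. But (6) with $T=\{4,6\}$ gives $a_{14}c_1c_2\ge0$, a contradiction.

Here $S=\{2\}$, and Theorem 3 yields tripartite consensus for the clustering $\{1\},\{2,3,4\},\{5,6\}$.

The gap in [1] concerns the degrees of the cluster $\mathcal V_{i_3}$. They are first taken large enough to control the off-diagonal signs of the last Schur complement. They are later fixed by the kernel equation, without a check that the resulting values are that large.

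The hypotheses of [1, Theorem 4] involve only the signs of the entries of $\mathcal A$. Among hypotheses of this kind, (P) is the weakest possible, up to labelling.

**Proposition 4.** *Fix a graph, its edge signs and a clustering that satisfy Assumption 1. The following are equivalent:*

- (i) *For every choice of edge weights with these signs, some diagonal $\mathcal D$ yields tripartite consensus with respect to this clustering.*
- (ii) *Property* (P) *holds for at least one of the six labellings of the clusters.*

*Proof.* Lemma 2 shows that (ii) implies (i). Assume (i), and give weight $-1$ to the negative edges and $1/N^2$ to the positive ones. Take a suitable $\mathcal D$ and a nonzero $\mathbf v\in\ker\mathcal M$, with cluster values $c_1,c_2,c_3$.

*Case 1: no $c_p$ is zero.* Two of the values have the same sign. After relabelling and possibly negating $\mathbf v$, we have $c_1\ge c_3>0$. If (P) fails, some component $T$ of $\mathcal H$ contains exactly one endpoint of an edge in $\mathcal E_{13}$. All edges leaving $T$ belong to $\mathcal E_{13}\cup\mathcal E_{33}$. Those in $\mathcal E_{13}$ contribute at most $-c_1c_3\le-c_3^2$ to the sum in (6). Those in $\mathcal E_{33}$ number fewer than $N^2$, so they contribute less than $c_3^2$. The sum is negative, a contradiction. Hence (P) holds.

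*Case 2: some $c_p$ is zero,* say $c_3=0$. For $j\in\mathcal V_3$, row $j$ of $\mathcal M\mathbf v=0$ reads

$$m_{j1}c_1+m_{j2}c_2=0,$$

where $m_{jp}$ is the number of enemies of $j$ in $\mathcal V_p$. Since $\mathbf v\ne0$ and both $\mathcal E_{13}$ and $\mathcal E_{23}$ are nonempty, $c_1$ and $c_2$ are both nonzero. Consequently, every agent of $\mathcal V_3$ with an enemy in $\mathcal V_1$ also has one in $\mathcal V_2$.

To obtain (P), it remains to show that $\mathcal G[\mathcal V_1\cup\mathcal V_2]$ is connected. Let $T$ be a component of this graph that contains an edge of $\mathcal E_{12}$. Every edge leaving $T$ ends in $\mathcal V_3$, so the sum in (6) is zero. As $\mathcal M\succeq0$, the vector $\mathbf v_T$ lies in $\ker\mathcal M$ and is therefore cluster-constant. It has a nonzero entry in each of $\mathcal V_1$ and $\mathcal V_2$, so $T=\mathcal V_1\cup\mathcal V_2$. ∎

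## IV. Sign consensus

**Definition 1** (Sign consensus [1]). System (3) reaches *sign consensus* if, for almost every $\mathbf x(0)$, the states of one fixed cluster tend to zero, while the states of the other two are eventually all positive in one cluster and all negative in the other.

The following is Theorem 6 of [1], with unchanged hypotheses.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and that*

- a) *every agent of $\mathcal V_1$ has an enemy in $\mathcal V_2$;*
- b) *$\mathcal A_{3,1}\mathbf v_1+\mathcal A_{3,2}\mathbf v_2=0$ for some $\mathbf v_1\in\mathbb R^{n_1}$ and $\mathbf v_2\in\mathbb R^{n_2}$, one strictly positive and the other strictly negative.*

*Then some diagonal matrix $\mathcal D$ makes* (3) *reach sign consensus.*

*Proof.* We may assume that $\mathbf v_1\gg0$ and $\mathbf v_2\ll0$. Put $\mathbf z=[\mathbf v_1^\top,\mathbf v_2^\top]^\top$ and $\mathbf v=[\mathbf z^\top,\mathbf 0^\top]^\top$. It suffices to achieve (4).

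On $\mathcal V_1\cup\mathcal V_2$, choose the degrees (1) for the vector $\mathbf z$ and the adjacency matrix of $\mathcal G[\mathcal V_1\cup\mathcal V_2]$. On $\mathcal V_3$, use a common degree $d$. Then

$$\mathcal M=\begin{bmatrix}L&-B^\top\\-B&dI-\mathcal A_{3,3}\end{bmatrix},\qquad B=[\mathcal A_{3,1}\ \ \mathcal A_{3,2}].$$

The graph $\mathcal G[\mathcal V_1\cup\mathcal V_2]$ is connected by Assumption 2 and a), and $a_{ij}z_iz_j>0$ on each of its edges. Lemma 1 therefore gives $L\succeq0$ and $\ker L=\operatorname{span}\{\mathbf z\}$. By b), $B\mathbf z=0$, so $\mathcal M\mathbf v=0$.

Let $\lambda$ be the smallest positive eigenvalue of $L$, set $\alpha=\|\mathcal A\|$, and choose $d>\alpha+\alpha^2/\lambda$. If $\mathbf x=[\mathbf p^\top,\mathbf q^\top]^\top$ is nonzero and orthogonal to $\mathbf v$, then $\mathbf p$ is orthogonal to $\mathbf z$, and

$$\mathbf x^\top\mathcal M\mathbf x\ge\lambda\|\mathbf p\|^2-2\alpha\|\mathbf p\|\|\mathbf q\|+(d-\alpha)\|\mathbf q\|^2>0,$$

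because $\lambda(d-\alpha)>\alpha^2$. This proves (4). ∎

**Example 2.** Take three mutual enemies with weights $-1$, and $\mathbf v=[1,-1,0]^\top$. The construction gives $\mathcal D=\operatorname{diag}\{1,1,d\}$ and

$$\mathbf x^\top\mathcal M\mathbf x=(x_1+x_2+x_3)^2+(d-1)x_3^2 .$$

So (4), and hence sign consensus, holds for every $d>1$.

## V. Conclusions

For connected, undirected, clustering balanced networks with three clusters, identity (2) and the Cauchy–Schwarz inequality give short proofs of the sign consensus theorem of [1] and of the case $h=i_2$ of its tripartite consensus theorem. The stubbornness degrees are explicit. The case $h=i_3$ is false for the prescribed clusters and true for the clustering (5).

For prescribed clusters, property (P), up to labelling, decides whether tripartite consensus is attainable for all weights. When (P) fails for every labelling, we have not determined which particular weights still allow it.
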